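\documentclass[12pt]{article}

\usepackage{amsfonts,amssymb,amsmath}
\usepackage{natbib}
\usepackage[margin=.9in]{geometry}

\newcommand{\qed}{\hfill $\blacksquare$}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1.}]}{\end{trivlist}}

\begin{document}

\title{A resolution limit for estimating\\the roughness of log-normal stochastic volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the Hurst index $H<1/2$ of a stationary log-normal stochastic volatility model, without drift or leverage, can be estimated from $n$ returns per day over $T\geq n$ days. The variogram of log-variance is assumed to follow a power law near the origin up to a relative error of order $u^{\beta}$, $0<\beta\leq 1$, and to obey a bound on its second derivative. We show that the minimax rate is $\max\{(n^{2}T)^{-\beta/(2\beta+4H+1)},n^{-\beta}\}$, evaluated at the largest admissible $H$, up to a factor $T^{o(1)}$. Beyond $T=n^{2\beta+4H-1}$, a longer span therefore brings no polynomial gain. At a fixed sampling frequency, where parametric GMM converges at rate $T^{-1/2}$, no estimator converges uniformly at any polynomial rate. The lower bound rests on a pair of models with different Hurst indexes, both equal to the fractional model at lags above $4T^{-\varepsilon}$ sampling intervals, whose return distributions are within $T^{-A}$ in total variation. Here $\varepsilon$ is arbitrarily small, $A$ is arbitrarily large, and $T$ is large depending on both. A short-lag GMM estimator attains the upper bound.
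\end{abstract}

\section{Introduction}

Roughness describes volatility over vanishing time intervals, but most of the evidence for it comes from long samples recorded at a moderate frequency. \citet*{gjr} inspect the scaling of daily realized measures, and \citet*{blp} and \citet*{ftw} develop procedures that allow for the error in such proxies. These studies report Hurst indexes far below one-half.

\citet*{bcpv}, henceforth BCPV, supply an asymptotic theory that is tailored to this kind of data. They fit a parametric log-normal stochastic volatility (SV) model to the moments of daily integrated variance by the generalized method of moments (GMM). Under identification and regularity conditions, their estimator converges at rate $T^{-1/2}$ when the number of days $T$ grows and the number $n$ of returns per day is fixed. \citet*{zx} prove local asymptotic normality, with the same rate for $H$, in a related discrete-time model. In a parametric model, then, span is a substitute for frequency. The reason is that one formula ties the autocovariance at infinitesimal lags to that at observable ones.

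In this paper, we ask how much of that accuracy survives if the formula is only approximately right. Existing minimax theory concerns a fixed span. Extending \citet*{gh} and \citet*{ros}, \citet{chlrsb} show that $n^{-1/(4H+2)}$ is the optimal rate when log-variance is exactly a fractional Brownian motion, and \citet{chlrsa} attain that rate in a semi-parametric model. On the skeptical side, \citet*{cd} give simulation evidence that Brownian models can look rough, and \citet*{aje} approximate rough models by Markovian ones. These results do not say which time scales a sample of given length can resolve. To our knowledge, no semi-parametric lower bound is available for a growing span.

We keep log-normality and suppose that the variogram of log-variance is $cu^{2H}(1+O(u^{\beta}))$ at short lags. For $n\leq T$, under a derivative bound and without drift or leverage, we find the minimax rate to be
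\begin{equation}\label{eq:rate}
R_{n,T}(H)=\max\Big\{(n^{2}T)^{-\frac{\beta}{2\beta+4H+1}},\;n^{-\beta}\Big\}
\end{equation}
at the largest admissible $H$, up to a factor $T^{o(1)}$. The first term balances bias against measurement error. The second is our main contribution. It says that the sampling interval sets a resolution limit that cannot be improved by any power of $T$.

It is tempting to attribute this limit to aliasing, which would settle the matter if log-variance were sampled on a grid. However, a return depends on the integral of an exponential, and its higher moments are sensitive to arbitrarily short lags. Indeed, $H$ can be estimated consistently with $n=1$. A lower bound must therefore hide a change in $H$ from all these moments at once, to a precision that increases with $T$.

We do so in three steps. Firstly, we reduce closeness in total variation to closeness of conditional moments of integrated variance. Secondly, we prove that, to any prescribed polynomial order, these moments see a short-range perturbation of the autocovariance only through finitely many polynomial functionals, which do not depend on the range. Thirdly, we move along a level set of these functionals, so that a change in the Hurst index is cancelled by a smooth correction at slightly longer lags.

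Several ideas are borrowed. Moment matching is an established route to lower bounds \citep*{lns,cl}. Cancelling the effect of a short-distance modification order by order is in the spirit of \citet*{sym}. Alternatives that bend a power law beyond a threshold go back to \citet*{hw} and \citet*{grs}. What is added here is a proof that the cancellation can be achieved to every order by adjusting nothing but the autocovariance of a Gaussian process.

Section \ref{sec:setting} describes the model. Section \ref{sec:main} states the construction, the lower bound and the matching estimator, and Section \ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{The setting}\label{sec:setting}

The log-price and its spot variance are
\begin{equation}\label{eq:model}
X_{t}=\int_{0}^{t}\sigma_{s}\dd W_{s},\qquad \sigma_{t}^{2}=\xi\exp\Big(Y_{t}-\frac{1}{2}\kappa(0)\Big),
\end{equation}
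where $Y$ is a continuous, centered, stationary Gaussian process with autocovariance function (acf) $\kappa$, and $W$ is an independent Brownian motion. We set $\xi=1$.\footnote{The lower bounds carry over to any larger model, such as one with unknown $\xi$, drift or leverage. The estimator in Section \ref{sec:gmm} is invariant to $\xi$.} We observe $X_{i/n}$ for $i=1,\ldots,nT$, where $n,T\in\mathbb{N}$, and write $\PP_{\kappa}^{n,T}$ for the law of the sample. Every realized measure at this frequency is a function of these data. The variogram is $v(u)=\kappa(0)-\kappa(u)$, and it carries the same subscript as its acf.

All raw moments of integrated variance are obtained by integrating the Gaussian identity
\begin{equation}\label{eq:moments}
\E\big[\sigma_{t_{1}}^{2}\cdots\sigma_{t_{r}}^{2}\big]=\exp\Big(\sum_{a<b}\kappa(t_{a}-t_{b})\Big).
\end{equation}

Our reference point is the fractional SV (fSV) model estimated by BCPV. There, $Y$ is a stationary fractional Ornstein--Uhlenbeck process with mean reversion $\lambda>0$, volatility-of-volatility $\nu>0$ and Hurst index $H$, which we take in $(0,1/2)$. With $c_{*}=\nu^{2}/2$, its acf is
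\begin{equation}\label{eq:fsv}
\kappa_{*}(u)=c_{*}\bigg(\frac{\lambda}{2}\int_{\R}e^{-\lambda|y|}|u+y|^{2H}\dd y-|u|^{2H}\bigg),
\end{equation}
see Section 2.2 of BCPV. We write $\widehat{f}(\omega)=(2\pi)^{-1}\int f(u)e^{-i\omega u}\dd u$. The spectral density is
\begin{equation}\label{eq:spectrum}
\widehat{\kappa}_{*}(\omega)=C_{*}\frac{|\omega|^{1-2H}}{\lambda^{2}+\omega^{2}},
\end{equation}
where $C_{*}$ is determined by $\int_{\R}(1-\cos\omega u)C_{*}|\omega|^{-1-2H}\dd\omega=c_{*}|u|^{2H}$ \citep*{ckm}.

\section{Semi-parametric estimation}\label{sec:main}

\subsection{Assumptions}

We fix $0<H_{-}<H_{+}<1/2$, $\beta\in(0,1]$ and $L\geq1$. The class $\mathcal{K}$ consists of the acfs that meet the next assumption.

\begin{assumption}\label{as:class}
There are $H=H(\kappa)\in[H_{-},H_{+}]$ and $c\in[1/L,L]$ such that:
\begin{itemize}
\item[(i)] $|v(u)-cu^{2H}|\leq Lu^{2H+\beta}$ for $0<u\leq1$,
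\item[(ii)] $\kappa$ is twice continuously differentiable on $(0,\infty)$ and vanishes at infinity, with $|\kappa''(u)|\leq Lu^{2H-2}$ for $u\leq1$ and $|\kappa''(u)|\leq Lu^{-3}$ for $u\geq1$.
\end{itemize}
\end{assumption}

Condition (i) defines the Hurst index and says how quickly the power law takes over. Condition (ii) limits the dependence between increments, as is customary for estimation of a fractal index \citep[e.g.,][]{ben}. An fSV model with $H\in[H_{-},H_{+}]$ belongs to $\mathcal{K}$ once $L$ is large enough, by Lemma \ref{lem:fsv}.

\subsection{Indistinguishable models}

Our first result shows that the scaling exponent can be switched, slightly below the sampling interval, with a negligible effect on the data.

\begin{theorem}\label{thm:pair}
Let $\kappa_{*}$ be an fSV acf with $H\in(0,1/2)$, and let $\varepsilon\in(0,1)$ and $A>0$. There is a constant $C$ with the following property. For all $T\geq C$, $1\leq n\leq T$ and $H'\in[H/2,1/2]$, there are a lag $\delta$ with $T^{-\varepsilon}\leq n\delta<4T^{-\varepsilon}$ and acfs $\kappa_{0}$, $\kappa_{1}$ such that:
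\begin{itemize}
\item[(i)] $\kappa_{0}(u)=\kappa_{1}(u)=\kappa_{*}(u)$ for $u\geq\delta$,
\item[(ii)] $|v_{0}(u)/v_{*}(u)-1|\leq\varepsilon$ for all $u>0$, and $v_{0}(u)/u^{2H}\rightarrow c_{*}$ as $u\rightarrow0$,
\item[(iii)] $C^{-1}\leq v_{1}(u)\big/\big(\delta^{2H}(u/\delta)^{2H'}\big)\leq C$ for $0<u\leq\delta$, and $v_{1}(u)/u^{2H'}$ has a positive limit as $u\rightarrow0$,
\item[(iv)] $\TV\big(\PP_{\kappa_{0}}^{n,T},\PP_{\kappa_{1}}^{n,T}\big)\leq T^{-A}$.
\end{itemize}
\end{theorem}

For instance, take $H=0.05$ and $H'=1/2$. The first model is rough at every short lag, whereas the second has Brownian scaling below $\delta$. Yet the GMM estimate, its confidence interval, the test of overidentifying restrictions, and any other statistic have the same joint distribution in both, up to $T^{-A}$.

The content of the theorem lies in the size of $\delta$. It is no surprise that a modification is invisible if it is confined to lags below a sufficiently high power of $1/T$. Here $\varepsilon$ is arbitrarily small, so at fixed $n$ even a discrepancy of order $\delta^{100}$ in a single moment of the returns could be detected. Note that $\kappa_{0}$ is a small smooth perturbation of $\kappa_{*}$. We do not claim that it can be taken equal to $\kappa_{*}$.

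\subsection{The lower bound}

Letting $H'$ approach $H$ brings both models into $\mathcal{K}$ and produces the second term in \eqref{eq:rate}. A simpler pair produces the first.

\begin{theorem}\label{thm:lower}
Let $\kappa_{*}$ be an fSV acf with $H\in(H_{-},H_{+}]$, and suppose $L$ exceeds a constant that depends only on $\kappa_{*}$. Then, for every $\varepsilon>0$,
\begin{equation}
\liminf_{T\rightarrow\infty}\;\inf_{1\leq n\leq T}\;\inf_{\widehat{H}}\;\sup_{\kappa\in\mathcal{K}}\;\PP_{\kappa}^{n,T}\Big(|\widehat{H}-H(\kappa)|\geq T^{-\varepsilon}R_{n,T}(H)\Big)\geq\frac{1}{2},
\end{equation}
where $\widehat{H}$ ranges over all estimators. The supremum may be restricted to acfs that equal $\kappa_{*}$ at all lags $u\geq R_{n,T}(H)^{1/\beta}$.
\end{theorem}

With $n$ fixed, as in the main theory of BCPV, no estimator achieves a rate $T^{-\varepsilon}$ uniformly over $\mathcal{K}$. This is so even if the acf is known exactly at every lag from one sampling interval upward. Adding lags or higher moments, or switching to the likelihood, does not change the conclusion.

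The factor $T^{-\varepsilon}$ cannot be replaced by a constant. This follows from an elementary calculation with \eqref{eq:moments}, which we include only to delimit Theorem \ref{thm:lower}.

\begin{proposition}\label{prop:consistent}
For $n=1$, there is an estimator that converges in probability to $H(\kappa)$ as $T\rightarrow\infty$, uniformly over $\mathcal{K}$.
\end{proposition}

\subsection{A short-lag GMM estimator}\label{sec:gmm}

The rate is attained by applying the second-order moment conditions of BCPV to short blocks in place of days. Set $m=\lceil nR_{n,T}(H_{+})^{1/\beta}\rceil$, $\delta=m/n$ and $J=\lfloor T/\delta\rfloor-5$. We compute
\begin{equation}
Q_{k}=\frac{1}{\delta}\sum_{i=(k-1)m+1}^{km}\big(X_{i/n}-X_{(i-1)/n}\big)^{2},\qquad \widehat{g}_{j}=\frac{1}{J}\sum_{k=1}^{J}Q_{k}Q_{k+j},
\end{equation}
for $j=1,2,4,5$. Lag zero is left out, so no correction for measurement error is needed. Under an exact power law, the mean of $\widehat{g}_{j}$ is proportional to
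\begin{equation}
G_{j}(z,H)=\int_{-1}^{1}(1-|y|)\exp\big(-z(j+y)^{2H}\big)\dd y,\qquad z=c\delta^{2H}.
\end{equation}
We let $(\widehat{z},\widehat{H}_{n,T})$ be a minimizer of
\begin{equation}\label{eq:gmm}
\sum_{j\in\{1,4\}}\bigg(\ln\frac{\widehat{g}_{j}}{\widehat{g}_{j+1}}-\ln\frac{G_{j}(z,H)}{G_{j+1}(z,H)}\bigg)^{2}
\end{equation}
over $[0,z_{0}]\times[H_{-},H_{+}]$, where $z_{0}>0$ is a sufficiently small constant that depends only on $H_{-}$ and $H_{+}$. If $J<1$, we set $\widehat{H}_{n,T}=H_{+}$.

\begin{theorem}\label{thm:upper}
As $x\rightarrow\infty$,
\begin{equation}
\sup_{T\geq1}\;\sup_{1\leq n\leq T}\;\sup_{\kappa\in\mathcal{K}}\;\PP_{\kappa}^{n,T}\Big(|\widehat{H}_{n,T}-H(\kappa)|>xR_{n,T}(H_{+})\Big)\rightarrow0.
\end{equation}
\end{theorem}

Together with Theorem \ref{thm:lower} at $H=H_{+}$, this shows that, for large $L$, the minimax rate over $\mathcal{K}$ is $R_{n,T}(H_{+})$ up to a factor $T^{o(1)}$, throughout the range $1\leq n\leq T$.

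The two terms in \eqref{eq:rate} cross at $T=n^{2\beta+4H-1}$. For 5-minute returns ($n=78$), $\beta=1$ and $H=0.05$, this is about 186 days, whereas most series in BCPV cover close to 5,000 days. The comparison ignores constants and the $T^{o(1)}$ factor, so it is only indicative.

\bigskip

\noindent\textbf{Remark} \ \textit{The closest earlier bound is that of \citet{chlrsb}. Ours departs from it in three ways. Firstly, the span grows, and the frequency is allowed to stay fixed. Secondly, the power law only has to hold approximately. Thirdly, their rate reflects the scale at which measurement error overtakes the signal. That mechanism also drives the first term of \eqref{eq:rate}, which formally reduces to $n^{-1/(4H+2)}$ at $T=1$ and $\beta=1/2$. The second term has no counterpart in a parametric model.}

\section{Conclusion}\label{sec:conclusion}

We determine the minimax exponent for the Hurst index of rough log-normal volatility over a semi-parametric class, when the number of days is at least the number of returns per day. A longer span improves the exponent only until the optimal block shrinks to a single return. The $T^{-1/2}$ rate of fixed-frequency GMM is thus owed to the parametric form of the autocovariance below the sampling interval, and no positive exponent remains once that form is relaxed to Assumption \ref{as:class}. This is not evidence against power-law scaling at the lags that are observed.

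Our construction does not give explicit constants, so the exact order of the $T^{o(1)}$ factor is left open. So are an upper bound in the presence of leverage and a lower bound for the infeasible experiment in which integrated variance is observed without error.

\appendix

\section{Proofs}

Below, $C$ is a constant that may change from line to line and never depends on $n$, $T$ or $H'$. We write $\|\cdot\|_{q}$ for the $L^{q}$ norm of a random variable and $\|\cdot\|_{C^{q}}$ for the largest supremum norm of the derivatives of order at most $q$.

\subsection{Auxiliary results}

The first lemma splits the fSV log-variance into a smooth part and a part with finite range. The device of truncating a scale integral of band-limited functions is taken from \citet*{bau}.

\begin{lemma}\label{lem:fsv}
(a) We have $v_{*}(u)=c_{*}|u|^{2H}(1+u^{2}e(u))-\kappa_{*}(0)(\cosh\lambda u-1)$ for a smooth function $e$. As $u\rightarrow\infty$, $\kappa_{*}(u)\rightarrow0$ and $\kappa_{*}''(u)=O(u^{2H-4})$.

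(b) For $\ell\in(0,1]$, we can write $\kappa_{*}(\ell u)=s(u)+\ell^{2H}k(u)$ with acfs $s$ and $k$ such that, uniformly in $\ell$:
\begin{itemize}
\item[(i)] $\int\omega^{2j}\widehat{s}(\omega)\dd\omega\leq C_{j}\ell^{2H}$ for each $j\geq1$,
\item[(ii)] $k(u)=0$ for $|u|\geq1$, and $k(u)=k_{\mathrm{a}}(u)+|u|^{2H}k_{\mathrm{b}}(u)$, where $k_{\mathrm{a}}$, $k_{\mathrm{b}}$ and all their derivatives are bounded on compact sets,
\item[(iii)] $\widehat{k}(\omega)/\omega^{2}$ is bounded away from zero on compact sets, and $\big|\widehat{k}(\omega)-C_{*}|\omega|^{-1-2H}\big|\leq C|\omega|^{-3-2H}$ for $|\omega|\geq1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The first term in the parenthesis of \eqref{eq:fsv}, say $f(u)$, is even and solves $f''=\lambda^{2}(f-|u|^{2H})$. Hence,
\[
f(u)=f(0)\cosh\lambda u-|u|^{2H}\lambda u\int_{0}^{1}\sinh(\lambda u(1-t))t^{2H}\dd t,
\]
which gives the formula for $v_{*}$. A Taylor expansion in \eqref{eq:fsv} yields $f(u)=u^{2H}+\lambda^{-2}(u^{2H})''+O(u^{2H-4})$ as $u\rightarrow\infty$. Inserting this in the differential equation gives the bound on $\kappa_{*}''$.

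(b) Let $\Theta$ be the square of the Fourier transform of a smooth, even probability density supported in $[-1/4,1/4]$. For $\gamma>0$, set
\[
\Theta_{\gamma}(\omega)=\int_{0}^{1}t^{\gamma-1}\Theta(t\omega)\dd t\Big/\int_{0}^{\infty}t^{\gamma-1}\Theta(t)\dd t.
\]
This function is even, entire of exponential type at most $1/2$, and strictly positive on $\R$. Moreover, $|\omega|^{-\gamma}-\Theta_{\gamma}(\omega)$ is nonnegative and decays faster than any power. Define
\[
\widehat{k}(\omega)=C_{*}\omega^{2}\,\Theta_{1+2H}(\omega)\,\Theta_{2}\big(\sqrt{\lambda^{2}\ell^{2}+\omega^{2}}\big).
\]
Then (iii) holds. As $\widehat{k}$ is entire of type at most one, $k$ is supported in $[-1,1]$ by the Paley--Wiener theorem. By \eqref{eq:spectrum},
\[
\ell^{-2H}\widehat{s}(\omega)=C_{*}|\omega|^{1-2H}/(\lambda^{2}\ell^{2}+\omega^{2})-\widehat{k}(\omega).
\]
This lies between $0$ and $C_{*}|\omega|^{-1-2H}$ and decays faster than any power, uniformly in $\ell$, which proves (i). The rest of (ii) follows from (a), (i) and $k(u)=k(0)-\ell^{-2H}v_{*}(\ell u)+\ell^{-2H}(s(0)-s(u))$. \qed
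\end{proof}

The second lemma turns matching of local moments into a bound on total variation. Its proof is a one-dimensional polymer expansion \citep*[cf.][]{kp}. A sequence is 1-dependent if, for each $j$, its entries before $j$ are independent of its entries after $j$.

\begin{lemma}\label{lem:tv}
Let $K\in\mathbb{N}$ and $\eta\in(0,1)$. Let $(x_{j})_{j\leq N}$ and $(x_{j}')_{j\leq N}$ be 1-dependent sequences in $(-1,\infty)$ with $\|x_{j}\|_{q},\|x_{j}'\|_{q}\leq C_{q}\eta^{2}$ for all $q\geq1$. Suppose that their mixed moments of total degree at most $K$, within any $K$ consecutive indices, differ by at most $C_{0}\eta^{K}$. Let $(\zeta_{j})$ be i.i.d.\ standard normal and independent of both. Then the laws of $(\sqrt{1+x_{j}}\,\zeta_{j})_{j\leq N}$ and $(\sqrt{1+\smash{x_{j}'}}\,\zeta_{j})_{j\leq N}$ are within $CN\eta^{K/2}$ in total variation, where $C$ depends only on $K$ and the constants $C_{q}$.
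\end{lemma}

\begin{proof}
Put $\theta=\eta^{1/2}$, which we may assume is small. Replace $x_{j}$ by $x_{j}1_{\{|x_{j}|\leq\eta\}}$, and likewise $x_{j}'$. Since $\PP(|x_{j}|>\eta)\leq(C_{q}\eta)^{q}$ for all $q$, this moves the laws by at most $CN\eta^{K}$ and the moments by at most $C\eta^{K}$.

Under either law, the set $\{y:\max_{j}y_{j}^{2}\leq1/\theta\}$ has probability at least $1-CN\theta^{K}$. Fix $y$ in this set. The density of the first law with respect to the standard normal is $D_{N}$, where
\[
D_{j}=\E\prod_{i\leq j}\big(1+u_{i}(x_{i})\big),\qquad 1+u_{i}(x)=(1+x)^{-1/2}\exp\Big(\frac{y_{i}^{2}x}{2(1+x)}\Big).
\]
Primes denote the same quantities for $x'$. On the complex disc $|x|\leq\theta$, the function $u_{i}$ is analytic and bounded by $5$, and $u_{i}(0)=0$. Thus $|u_{i}(x_{i})|\leq5\theta$, and the weights
\[
w_{j,l}=\E\prod_{i=j-l+1}^{j}u_{i}(x_{i})
\]
satisfy $|w_{j,l}|\leq(5\theta)^{l}$. For $l\leq K$, expand the product in a power series. By Cauchy's estimates, the coefficients of total degree $p$ are at most $5^{K}\theta^{-p}$. The terms with $p>K$ sum to $O(\theta^{K})$, because $|x_{i}|\leq\theta^{2}$. The remaining terms have expectations that differ by $O(\theta^{-K}\eta^{K})=O(\theta^{K})$ between $x$ and $x'$. Consequently,
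\begin{equation}\label{eq:weights}
\sum_{l=1}^{j}2^{l}|w_{j,l}-w_{j,l}'|\leq C\theta^{K}.
\end{equation}
Now expand $D_{j}$ as a sum over subsets of $\{1,\ldots,j\}$, and sort these by the length $l$ of the run of consecutive indices that ends at $j$. By 1-dependence,
\[
D_{j}=D_{j-1}+\sum_{l=1}^{j}w_{j,l}D_{j-l-1},\qquad D_{0}=D_{-1}=1.
\]
The ratios $q_{j}=D_{j}/D_{j-1}$ therefore obey $q_{j}=1+\sum_{l}w_{j,l}/(q_{j-1}\cdots q_{j-l})$, and induction gives $|q_{j}-1|\leq\sum_{l}(10\theta)^{l}\leq1/2$. Let $e=\max_{j}|q_{j}-q_{j}'|$. Subtracting the two recursions and using \eqref{eq:weights},
\[
e\leq C\theta^{K}+e\sum_{l\geq1}l2^{l+1}(5\theta)^{l}\leq C\theta^{K}+e/2.
\]
Hence, $|\ln(D_{N}/D_{N}')|\leq2Ne\leq CN\theta^{K}$ on the above set, which proves the claim. \qed
\end{proof}

The third lemma is the source of finite dimensionality. It serves as an elementary substitute for a full asymptotic expansion. We set $t_{+}^{\alpha}=t^{\alpha}1_{\{t>0\}}$, also for $\alpha=0$.

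\begin{lemma}\label{lem:finite}
Let $P(y,z)=\prod_{j}L_{j}(y,z)_{+}^{\alpha_{j}}$ be a finite product, where the $L_{j}$ are affine functions on $\R^{a}\times\R^{b}$ and $\alpha_{j}\geq0$. For a smooth function $\psi$, define
\[
I_{\psi}^{h}(x)=\int_{\R^{b}}\psi(hx,z)P(hx,z)\dd z,\qquad x\in[-1,1]^{a}.
\]
For any $B,R>0$, there are $q$, $C$ and a finite-dimensional space $\mathcal{E}$ of bounded measurable functions on $[-1,1]^{a}$ such that, in the supremum norm,
\[
\mathrm{dist}(I_{\psi}^{h},\mathcal{E})\leq C\|\psi\|_{C^{q}}h^{B}
\]
for all $h\in\{1,1/2,1/4,\ldots\}$ and all $\psi$ that vanish for $|z|>R$.
\end{lemma}

\begin{proof}
Only small $h$ matter. We begin with two reductions. Near a point $(0,z_{0})$, the factors with $L_{j}(0,z_{0})\neq0$ are smooth. After a finite partition of unity in $z$ and a cutoff in $y$, they can be absorbed into $\psi$. Translating $z_{0}$ to the origin, we may thus assume that all $L_{j}$ are linear, so that $P$ is homogeneous of degree $\alpha=\sum_{j}\alpha_{j}$. Next, a Taylor expansion of $\psi(hx,z)$ in its first argument allows us to assume that $\psi$ depends on $z$ only, at the cost of multiplying $\mathcal{E}$ by finitely many monomials in $x$.

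We use induction on $b$. For $b=0$, $I_{\psi}^{h}$ is a multiple of $P$, and we are done. Let $b\geq1$, and increase $B$, if necessary, so that $B-\alpha$ is not an integer.

Suppose first that $\psi$ is supported in the annulus $R/2\leq|z|\leq2R$. Localize as above near a point $z_{0}\neq0$ of the annulus. The factors that are not absorbed are linear and vanish at $(0,z_{0})$, so they are constant in that direction. Integrating it out leaves an integral of the same type with $b-1$ variables. By the induction hypothesis, the assertion holds for such $\psi$, say with $\mathcal{E}_{0}$ and $q_{0}$.

Now let $\chi$ be smooth, equal to one for $|z|\leq R$ and zero for $|z|\geq2R$. Put $\chi_{0}(z)=\chi(z)-\chi(2z)$, which is supported in the annulus. Let $h=2^{-J}$, and for smooth $f$ write $f_{j}(z)=f(2^{-j}z)$. Since $\chi(z)=\sum_{j=0}^{J-1}\chi_{0}(2^{j}z)+\chi(2^{J}z)$, homogeneity gives
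\begin{equation}\label{eq:dyadic}
I_{f\chi}^{h}=\sum_{j=0}^{J-1}2^{-j(\alpha+b)}I_{f_{j}\chi_{0}}^{2^{j}h}+h^{\alpha+b}I_{f_{J}\chi}^{1}.
\end{equation}
We have $\psi=\psi\chi$. Fix an integer $D>B$, set $q=\max(q_{0},D)$, and split $\psi$ into its Taylor polynomial of degree $D-1$ at zero and a remainder.

If $f$ is the remainder, the $C^{q_{0}}$ norm of $f_{j}$ on $\{|z|\leq2R\}$ is at most $C2^{-jD}\|\psi\|_{C^{q}}$. By \eqref{eq:dyadic},
\[
\mathrm{dist}(I_{f\chi}^{h},\mathcal{E}_{0})\leq C\|\psi\|_{C^{q}}\Big(\sum_{j\geq0}2^{-jD}(2^{j}h)^{B}+h^{D}\Big)\leq C\|\psi\|_{C^{q}}h^{B}.
\]
If $f$ is a monomial, put $\gamma=\alpha+b+\deg f$, so that $\gamma\neq B$. Then \eqref{eq:dyadic} reads
\[
I_{f\chi}^{h}=h^{\gamma}\Big(I_{f\chi}^{1}+\sum_{i=1}^{J}2^{i\gamma}I_{f\chi_{0}}^{2^{-i}}\Big).
\]
Modulo $\mathcal{E}_{0}$, we may replace $I_{f\chi_{0}}^{2^{-i}}$ by a function $r_{i}$ that does not depend on $J$ and has $\|r_{i}\|_{\infty}\leq C2^{-iB}$. If $\gamma>B$, the result is $O(h^{B})$. If $\gamma<B$, it is within $O(h^{B})$ of a multiple of the fixed function $I_{f\chi}^{1}+\sum_{i\geq1}2^{i\gamma}r_{i}$, which we adjoin to $\mathcal{E}_{0}$. There are finitely many monomials, so the enlarged space is finite-dimensional. \qed
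\end{proof}

The fourth lemma supplies the smooth correction. By working at a point of maximal rank, we avoid having to verify that the functionals to be matched are independent. Let $\mathcal{B}$ be the space of even continuous functions that vanish for $|x|\geq1$ and integrate to zero, with the supremum norm. Its smooth elements form a dense subspace $\mathcal{D}$.

\begin{lemma}\label{lem:level}
Let $F$ be a continuous polynomial map from $\mathcal{B}$ to a Euclidean space, and let $\epsilon_{0}>0$. There are $p_{0}\in\mathcal{D}$ and $\rho>0$ such that, for every $f\in\mathcal{B}$ with $\|f\|_{\infty}\leq\rho$, some $p_{1}\in\mathcal{D}$ satisfies
\[
F(p_{1}+f)=F(p_{0}),\qquad\|p_{0}\|_{C^{3}},\|p_{1}\|_{C^{3}}\leq\epsilon_{0}.
\]
\end{lemma}

\begin{proof}
Let $m$ be the maximal rank of the derivative $DF$ over $\mathcal{B}$. If $m=0$, $F$ is constant. Otherwise, by density, there are $p,e_{1},\ldots,e_{m}\in\mathcal{D}$ and a selection $\widetilde{F}$ of $m$ coordinates of $F$ such that $\det\big(D\widetilde{F}(p)e_{j}\big)_{j\leq m}\neq0$. The same determinant at $tp$ is a nonzero polynomial in $t$. It is therefore nonzero at some $p_{0}=tp$ with $\|p_{0}\|_{C^{3}}\leq\epsilon_{0}/2$.

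The implicit function theorem gives a continuously differentiable map $f\mapsto p_{1}(f)\in p_{0}+\mathrm{span}(e_{1},\ldots,e_{m})$ on a ball around zero, with $p_{1}(0)=p_{0}$ and $\widetilde{F}(p_{1}(f)+f)=\widetilde{F}(p_{0})$. Shrink the ball so that $\|p_{1}(f)\|_{C^{3}}\leq\epsilon_{0}$ and $D\widetilde{F}$ has rank $m$ at each point $p_{1}(f)+f$. As $m$ is maximal, $DF$ and $D\widetilde{F}$ have the same kernel at these points. The tangent of the curve $t\mapsto p_{1}(tf)+tf$, $0\leq t\leq1$, lies in that kernel. Thus, $F$ is constant along the curve. \qed
\end{proof}

Finally, we construct the perturbation that changes the Hurst index. Fix $\varphi\in\mathcal{D}$ with $\widehat{\varphi}\geq0$ and $\varphi(0)=1$, for example the normalized autocorrelation of a smooth odd function supported in $[-1/2,1/2]$. Then $0\leq1-\varphi(x)\leq C(1\wedge x^{2})$. Let
\[
\mathfrak{a}(H)=\int_{0}^{\infty}t^{2H-1}(1-\varphi(1/t))\dd t,\qquad c_{\varphi}=c_{*}/\mathfrak{a}(H).
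\]
By scaling and the definition of $C_{*}$,
\begin{equation}\label{eq:scale}
c_{*}|u|^{2H}=c_{\varphi}\int_{0}^{\infty}t^{2H-1}(1-\varphi(u/t))\dd t,\qquad C_{*}|\omega|^{-1-2H}=c_{\varphi}\int_{0}^{\infty}t^{2H}\widehat{\varphi}(t\omega)\dd t.
\end{equation}
For $H'\in[H/2,1/2]$ and $d\in(0,1]$, write $\Delta=H'-H$ and define
\[
\tau_{d}(u)=c_{\varphi}\int_{0}^{d}t^{2H-1}\big((t/d)^{2\Delta}-1\big)\varphi(u/t)\dd t=d^{2H}\tau_{1}(u/d).
\]
We also put $\widetilde{v}(u)=c_{*}|u|^{2H}+\tau_{d}(0)-\tau_{d}(u)$ and $c'=c_{\varphi}\mathfrak{a}(H')d^{-2\Delta}$.

\begin{lemma}\label{lem:tau}
The following hold for $u>0$, with constants that depend only on $\kappa_{*}$ and $\varphi$.
\begin{itemize}
\item[(a)] $\tau_{d}\in\mathcal{B}$, it vanishes outside $(-d,d)$, and $|\tau_{d}|\leq C|\Delta|d^{2H}$.
\item[(b)] $C^{-1}\leq\widetilde{v}(u)/\big(u^{2H}(1\wedge u/d)^{2\Delta}\big)\leq C$, and $\widetilde{v}(u)/u^{2H'}\rightarrow c'$ as $u\rightarrow0$.
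\item[(c)] $C_{*}|\omega|^{-1-2H}+\widehat{\tau}_{d}(\omega)\geq C^{-1}|\omega|^{-1-2H}(1\wedge|d\omega|^{-1})$.
\item[(d)] If $\Delta\leq0$, then $\tau_{d}$ is an acf, $|\tau_{d}''(u)|\leq Cu^{2H'-2}$, and $|\widetilde{v}(u)-c'u^{2H'}|\leq C\beta^{-2}|\Delta|d^{-\beta}u^{2H+\beta}$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $\int_{0}^{1}|t^{2H'-1}-t^{2H-1}|\dd t=|\Delta|/(2HH')$. By \eqref{eq:scale}, $\widetilde{v}(u)$ and the left side of (c) are obtained by inserting the weight $(1\wedge t/d)^{2\Delta}$ in the two integrals there. Substitute $t=ut'$ in the first and $t=t'/|\omega|$ in the second. The bounds in (b) and (c) follow from $|2\Delta|\leq1$ and
\[
(1\wedge t')(1\wedge y)\leq1\wedge t'y\leq(1\vee t')(1\wedge y),\qquad t',y>0.
\]
Furthermore,
\[
\widetilde{v}(u)-c'u^{2H'}=c_{\varphi}\int_{d}^{\infty}t^{2H-1}\big(1-(t/d)^{2\Delta}\big)(1-\varphi(u/t))\dd t.
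\]
For fixed $d$, this is $O(u^{2})$, which completes (b). If $\Delta\leq0$, the bounds $0\leq1-(t/d)^{2\Delta}\leq2|\Delta|\ln(t/d)$ and $1-\varphi(x)\leq C|x|^{2H+\beta}$ give the last claim of (d). In that case, $\tau_{d}$ is a nonnegative mixture of acfs. It is smooth on $(0,\infty)$, and for $u\leq d$ we have $|\tau_{d}''(u)|\leq C\int_{u}^{d}t^{2H-3}(t/d)^{2\Delta}\dd t\leq Cu^{2H'-2}$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:pair}}

We may assume $\Delta\neq0$, since otherwise $\kappa_{0}=\kappa_{1}=\kappa_{*}$ will do. Let $M$ be the power of two in $(T^{\varepsilon/2}/2,T^{\varepsilon/2}]$, and set
\[
\ell=\frac{1}{nM},\qquad\delta=\frac{\ell}{M},\qquad N=nMT\leq T^{3}.
\]
Fix an integer $K>8(A+4)/(\varepsilon H)$. We look for acfs of the form
\begin{equation}\label{eq:ansatz}
\kappa_{i}(u)=\kappa_{*}(u)+\Delta\delta^{2H}\pi_{i}(u/\delta),\qquad i=0,1,
\end{equation}
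where $\pi_{i}\in\mathcal{B}$ and $\|\pi_{i}\|_{\infty}\leq2$. Then (i) holds. With $s$ and $k$ from Lemma \ref{lem:fsv},
\[
\kappa_{i}(\ell u)=s(u)+\ell^{2H}k_{i}(u),\qquad k_{i}(u)=k(u)+\Delta M^{-2H}\pi_{i}(Mu).
\]
In Steps 1 and 2, we suppose that $k_{0}$ and $k_{1}$ are acfs. This is verified in Step 4.

\medskip\noindent\textit{Step 1: Reduction to moments.} Measure time in units of $\ell$. Under $\kappa_{i}$, we can write $Y=S+Z$, where $S$ and $Z$ are independent Gaussian processes with acfs $s$ and $\ell^{2H}k_{i}$. The total variation distance can only increase if we reveal $S$ and the $N$ returns over the cells $[j-1,j]$. Given $S$, these returns are known multiples of $\sqrt{1+x_{j}}\,\zeta_{j}$, where the $\zeta_{j}$ are i.i.d.\ standard normal and
\[
1+x_{j}=\int_{j-1}^{j}w_{j}(t)\exp\Big(Z_{t}-\frac{1}{2}\mathrm{var}(Z_{t})\Big)\dd t,\qquad w_{j}(t)=\frac{e^{S_{t}}}{\int_{j-1}^{j}e^{S_{u}}\dd u}.
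\]
Given $S$, the sequence $(x_{j})$ is 1-dependent, because $k_{i}$ vanishes for $|u|\geq1$. Minkowski's inequality gives $\|x_{j}\|_{q}\leq C_{q}\ell^{H}\leq C_{q}\eta^{2}$ with $\eta=M^{-H/2}$.

Let $\Omega_{q}$ be the event that the derivatives of $S$ of orders $1,\ldots,q$ are bounded by one on $[-1,N+1]$. By Lemma \ref{lem:fsv}(b)(i) and Sobolev's inequality, the supremum of each derivative over a unit interval has $L^{p}$ norm $O(\ell^{H})$ for every $p$. Therefore $\PP(\Omega_{q}^{c})\leq CNM^{-K}$ for fixed $q$. On $\Omega_{q}$, the $C^{q}$ norm of $w_{j}$ on $[j-2,j+1]$ is bounded by a constant.

\medskip\noindent\textit{Step 2: Finitely many functionals.} Take $r\leq K$ indices $j_{1},\ldots,j_{r}$, with repetitions allowed, among $K$ consecutive cells. After a shift of time, they lie in $\{1,\ldots,K\}$. As in \eqref{eq:moments},
\begin{equation}\label{eq:conditional}
\E\Big[\prod_{a=1}^{r}(1+x_{j_{a}})\,\Big|\,S\Big]=\int_{\R^{r}}\prod_{a=1}^{r}w_{j_{a}}(t_{a})1_{\{j_{a}-1<t_{a}<j_{a}\}}\exp\Big(\ell^{2H}\sum_{a<b}k_{i}(t_{a}-t_{b})\Big)\dd t.
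\end{equation}
The exponent is $O(M^{-2H})$, so we can replace the exponential by a Taylor polynomial of fixed degree with error $O(M^{-K})$. Insert
\[
k_{i}(u)=k_{\mathrm{a}}(u)+\big(u_{+}^{2H}+(-u)_{+}^{2H}\big)k_{\mathrm{b}}(u)+\Delta M^{-2H}\pi_{i}(Mu)
\]
and multiply out. This gives a bounded number of terms of the form
\begin{equation}\label{eq:term}
\int_{\R^{r}}\psi(t)P(t)\prod_{a<b}\pi_{i}\big(M(t_{a}-t_{b})\big)^{m_{ab}}\dd t,
\end{equation}
with integers $m_{ab}\geq0$. Here $P$ collects the one-sided powers and the cell indicators, so it has the form required in Lemma \ref{lem:finite}. The function $\psi$ collects the bounded coefficients, the smooth factors, and a fixed cutoff that equals one on the product of the cells and confines $t_{a}$ to $[j_{a}-2,j_{a}+1]$. It does not depend on $i$, and $\|\psi\|_{C^{q}}\leq C$ on $\Omega_{q}$. The pair $(P,(m_{ab}))$ belongs to a finite list that depends only on $K$ and $H$.

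If all $m_{ab}$ vanish, \eqref{eq:term} does not depend on $i$. Otherwise, choose a spanning forest of the graph on $\{1,\ldots,r\}$ with edges $\{a,b\}$ such that $m_{ab}>0$, and suppose that it has $e$ edges. Change variables to the differences $y\in\R^{e}$ along these edges and a vector $z$ that contains one $t_{a}$ from each component. The Jacobian has modulus one. With $x=My$, the product of the $\pi_{i}$ factors becomes a function $\Pi(\pi_{i};x)$ that is free of $M$ and $z$ and vanishes outside $[-1,1]^{e}$. Thus, \eqref{eq:term} equals
\[
M^{-e}\int_{[-1,1]^{e}}I_{\psi}^{1/M}(x)\,\Pi(\pi_{i};x)\dd x.
\]
Apply Lemma \ref{lem:finite} with $B=K$. For each member of the list and each element $\phi$ of a basis of the resulting space $\mathcal{E}$, form the functional
\[
\pi\mapsto\int_{[-1,1]^{e}}\phi(x)\Pi(\pi;x)\dd x.
\]
Stack these into a continuous polynomial map $F$ on $\mathcal{B}$, and let $q$ be the largest order of differentiability that the lemma requires. Both $F$ and $q$ depend only on $K$ and $H$. In particular, they are free of $n$, $T$, $H'$ and $S$.

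If $F(\pi_{0})=F(\pi_{1})$, then on $\Omega_{q}$ the moments \eqref{eq:conditional} differ by $O(M^{-K})$ between the two models. The same is then true of the mixed moments of the $x_{j}$. Lemma \ref{lem:tv}, applied given $S$, yields
\[
\TV\big(\PP_{\kappa_{0}}^{n,T},\PP_{\kappa_{1}}^{n,T}\big)\leq\PP(\Omega_{q}^{c})+CNM^{-HK/4}\leq CT^{3-\varepsilon HK/8}\leq T^{-A}
\]
for large $T$.

\medskip\noindent\textit{Step 3: Choice of the perturbations.} Apply Lemma \ref{lem:level} to $F$, with a small $\epsilon_{0}\leq1$ that is chosen below and depends only on $\kappa_{*}$, $\varphi$ and $\varepsilon$. By Lemma \ref{lem:tau}(a), there is $r_{0}\in(0,1]$, free of $n$, $T$ and $H'$, such that $f=\tau_{r_{0}}/\Delta$ has $\|f\|_{\infty}\leq\rho\wedge1$. Take $\pi_{0}=p_{0}$ and $\pi_{1}=p_{1}+f$, so that $F(\pi_{0})=F(\pi_{1})$. Then \eqref{eq:ansatz} becomes
\begin{equation}\label{eq:pair}
\kappa_{i}(u)=\kappa_{*}(u)+\Delta\delta^{2H}p_{i}(u/\delta)+i\,\tau_{d}(u),\qquad d=r_{0}\delta,\quad i=0,1.
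\end{equation}

\medskip\noindent\textit{Step 4: Positive definiteness.} We have $k_{i}=k+\Delta M^{-2H}p_{i}(M\,\cdot)+i\,\tau_{r_{0}/M}$. Put $b(\omega)=|\omega|^{-1-2H}(1\wedge M/|\omega|)$. The Fourier transform of the middle term is at most
\[
C\epsilon_{0}M^{-1-2H}(1\wedge M/|\omega|)^{3}\leq C\epsilon_{0}b(\omega)
\]
in modulus. By Lemma \ref{lem:fsv}(b)(iii) and Lemma \ref{lem:tau}(c), for $|\omega|\geq\omega_{0}\geq1$,
\[
\widehat{k}_{i}(\omega)\geq\big(C^{-1}-C/\omega_{0}-C\epsilon_{0}\big)b(\omega),
\]
where $C$ depends only on $\kappa_{*}$ and $\varphi$. This is positive if $\omega_{0}$ is large and $\epsilon_{0}$ is small. Next, $k_{i}-k$ is even, bounded, supported in $[-1/M,1/M]$, and integrates to zero. Its Fourier transform is therefore $O(M^{-3}\omega^{2})$. For $|\omega|\leq\omega_{0}$ and large $T$, this is dominated by $\widehat{k}(\omega)$. Hence $k_{i}$ and $\kappa_{i}$ are acfs. They are H\"older continuous, so the associated Gaussian processes have continuous versions. This completes the proof of (iv).

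\medskip\noindent\textit{Step 5: The variograms.} The middle term of \eqref{eq:pair} changes the variogram by at most $2\epsilon_{0}\delta^{2H}(1\wedge u/\delta)^{2}$. Since $v_{*}(u)\geq C^{-1}(1\wedge u)^{2H}$, (ii) holds for small $\epsilon_{0}$. For $u\leq\delta$, Lemma \ref{lem:fsv}(a) gives
\[
|v_{1}(u)-\widetilde{v}(u)|\leq C\big(\epsilon_{0}+\delta^{2-2H}\big)\delta^{2H}(u/\delta)^{2},
\]
while Lemma \ref{lem:tau}(b) gives $\widetilde{v}(u)\geq C^{-1}u^{2H}(u/\delta)\geq C^{-1}\delta^{2H}(u/\delta)^{2}$. These constants depend only on $\kappa_{*}$ and $\varphi$. So $v_{1}/\widetilde{v}\in[1/2,2]$ on $(0,\delta]$ for small $\epsilon_{0}$ and large $T$. Now (iii) follows from Lemma \ref{lem:tau}(b), because $u/\delta\leq1\wedge u/d\leq u/(r_{0}\delta)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We may assume $\varepsilon<1$. Let $\Delta=-3T^{-\varepsilon}R_{n,T}(H)$ and $H'=H+\Delta$, which exceeds $H_{-}\vee H/2$ for large $T$. It suffices to find $\kappa_{0},\kappa_{1}\in\mathcal{K}$ with indexes $H$ and $H'$ whose total variation distance tends to zero uniformly in $n$. Indeed, no estimator is within $|\Delta|/3$ of both indexes, so one of its two error probabilities is at least $(1-\TV)/2$.

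Put $d_{*}=(n^{2}T)^{-1/(2\beta+4H+1)}$. If $d_{*}<1/n$, we use the pair \eqref{eq:pair}, constructed with $\varepsilon/4$ in place of $\varepsilon$ and $A=1$. If $d_{*}\geq1/n$, we use \eqref{eq:pair} with $p_{0}=p_{1}=0$ and $d=\delta=d_{*}$, which are acfs by Lemma \ref{lem:tau}(d). For large $T$, both pairs equal $\kappa_{*}$ at the lags stated in the theorem. In both cases, $|\Delta|d^{-\beta}\rightarrow0$ uniformly in $n$.

We check Assumption \ref{as:class}. The middle term of \eqref{eq:pair} changes the variogram by at most $2|\Delta|\delta^{-\beta}u^{2H+\beta}$, and its second derivative is at most $u^{2H-2}1_{\{u\leq\delta\}}$ in modulus. Moreover, $c'\rightarrow c_{*}$, because $|\Delta|\ln(1/d)\leq|\Delta|d^{-\beta}/\beta\rightarrow0$. Since $u^{2H}\leq u^{2H'}$ on $(0,1]$, Lemma \ref{lem:fsv}(a) and Lemma \ref{lem:tau}(d) show that $\kappa_{0},\kappa_{1}\in\mathcal{K}$ for large $T$, provided $L$ exceeds a constant depending on $\kappa_{*}$.

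For $d_{*}<1/n$, Theorem \ref{thm:pair} finishes the proof. Suppose $d=d_{*}\geq1/n$. Under $\kappa_{1}$, the Gaussian process is $Y+U$, where $Y$ has acf $\kappa_{*}$ and $U$ is independent with acf $\tau_{d}$. We condition on $Y$. As in Step 1 above, the standardized returns are $\zeta_{j}$ under $\kappa_{0}$ and $\sqrt{1+x_{j}}\,\zeta_{j}$ under $\kappa_{1}$, for $j\leq nT$. Here $\E[x_{j}]=0$ and
\[
\|x_{j}\|_{q}\leq C_{q}\tau_{d}(0)^{1/2}\leq C_{q}'\eta T^{-\varepsilon/4},\qquad\eta^{2}=T^{-\varepsilon/2}d^{2H+\beta}.
\]
Let $\bar{x}_{j}=x_{j}1_{\{|x_{j}|\leq\eta\}}$. Taking $q$ large, both $\PP(\bar{x}_{j}\neq x_{j})$ and $|\E[\bar{x}_{j}]|$ are $O(T^{-3})$. So truncation changes the law by $O(1/T)$. The $\chi^{2}$ divergence of the truncated model from the standard normal satisfies
\[
1+\chi^{2}=\E\prod_{j}(1-\bar{x}_{j}\bar{x}_{j}')^{-1/2},
\]
where $\bar{x}'$ is an independent copy of $\bar{x}$. Group the indices into at most $2T/d$ consecutive blocks of length $m=\lceil nd\rceil\leq2nd$, the last possibly shorter. Let $\Sigma_{k}$ be the sum of $-\ln(1-\bar{x}_{j}\bar{x}_{j}')$ over block $k$. These sums are 1-dependent, with $|\Sigma_{k}|\leq2m\eta^{2}$ and $|\E[\Sigma_{k}]|\leq Cm(T^{-6}+\eta^{4})$. By the choice of $d$,
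\[
(T/d)\,m^{2}\eta^{4}\leq4T^{-\varepsilon}\,n^{2}Td^{2\beta+4H+1}=4T^{-\varepsilon}.
\]
In particular, $m\eta^{2}\rightarrow0$. The Cauchy--Schwarz inequality, applied to the even and the odd blocks, gives
\[
\ln(1+\chi^{2})\leq\frac{1}{2}\sum_{k}\ln\E\big[e^{\Sigma_{k}}\big]\leq C\frac{T}{d}\big(mT^{-6}+m^{2}\eta^{4}\big)\leq CT^{-\varepsilon}.
\]
The bounds do not depend on $Y$, so the total variation distance tends to zero. \qed

\subsection{Proof of Proposition \ref{prop:consistent}}

Constants are now uniform over $\mathcal{K}$. Integrating condition (ii) of Assumption \ref{as:class} from infinity, we find
\begin{equation}\label{eq:envelope}
|\kappa'(u)|\leq C\min(u^{2H-1},u^{-2}),\qquad|\kappa(u)|\leq C\min(1,u^{-1}).
\end{equation}
We claim that $C^{-1}\leq v(u)/u^{2H}\leq C$ on $(0,1]$. Condition (i) gives the upper bound, and it gives the lower bound up to some fixed $u_{0}$. Hence $\kappa(0)\geq v(u_{0})/2$ is bounded below, and by \eqref{eq:envelope} so is $v$ beyond some fixed lag. The inequality $v(ju)\leq j^{2}v(u)$, $j\in\mathbb{N}$, then covers $[u_{0},1]$.

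By \eqref{eq:moments}, the $r$th moment of daily integrated variance is
\[
\mu_{r}=\frac{\E[X_{1}^{2r}]}{(2r-1)!!}=e^{r(r-1)\kappa(0)/2}\int_{[0,1]^{r}}\exp\Big(-\sum_{a<b}v(t_{a}-t_{b})\Big)\dd t.
\]
Restriction to a cube with side $r^{-1/(2H)}$ bounds the integral below by $e^{-Cr}r^{-r/(2H)}$. Since $\sum_{a<b}v(t_{a}-t_{b})\geq\frac{r}{2}\min_{a}\sum_{b}v(t_{a}-t_{b})$, it is at most
\[
r\Big(\int_{-1}^{1}e^{-rv(u)/2}\dd u\Big)^{r-1}\leq r\big(Cr^{-1/(2H)}\big)^{r-1}.
\]
Thus, $\ln\mu_{r}=r^{2}\kappa(0)/2-(r\ln r)/(2H)+O(r)$, and
\[
\frac{\ln\mu_{2r}-4\ln\mu_{r}}{r\ln r}=\frac{1}{H}+O\Big(\frac{1}{\ln r}\Big).
\]
For fixed $r$, \eqref{eq:moments} and \eqref{eq:envelope} show that the $2r$th powers of daily returns have bounded variance and autocovariance $O(1/j)$ at lag $j$. So $\mu_{r}\geq1$ is estimated consistently by a sample mean, uniformly over $\mathcal{K}$. It remains to let $r$ tend to infinity slowly enough with $T$. \qed

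\subsection{Proof of Theorem \ref{thm:upper}}

All bounds are uniform over $\mathcal{K}$ and $n\leq T$. We have $R_{n,T}(H_{+})\leq\delta^{\beta}\leq2R_{n,T}(H_{+})$. The estimator is bounded, so it suffices to prove $\widehat{H}_{n,T}-H=O_{p}(\delta^{\beta})$ as $\delta\rightarrow0$. Since $1/T\leq1/n\leq\delta$ and $\delta^{2\beta+4H_{+}+1}\geq1/(n^{2}T)$,
\begin{equation}\label{eq:orders}
\frac{1}{J}\leq C\delta^{2},\qquad\frac{1}{m^{2}J}\leq C\delta^{4H+2\beta}.
\end{equation}
Let $B_{k}=\delta^{-1}\int_{(k-1)\delta}^{k\delta}\sigma_{t}^{2}\dd t$ and $g_{j}=\E[B_{k}B_{k+j}]$. By \eqref{eq:moments} and condition (i), with $z=c\delta^{2H}$,
\begin{equation}\label{eq:bias}
g_{j}=\int_{-1}^{1}(1-|y|)e^{\kappa(\delta(j+y))}\dd y=e^{\kappa(0)}G_{j}(z,H)\big(1+O(\delta^{2H+\beta})\big).
\end{equation}
Fix $j\in\{1,4\}$ and put $\rho=g_{j+1}/g_{j}=1+O(\delta^{2H})$. We first show that
\begin{equation}\label{eq:variance}
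\E\big[(\widehat{g}_{j+1}-\rho\widehat{g}_{j})^{2}\big]\leq C\delta^{4H+2\beta}.
\end{equation}

\medskip\noindent\textit{Measurement error.} Write $Q_{k}=B_{k}+e_{k}$. Given $Y$, the $e_{k}$ are independent and centered, and unconditionally $\|e_{k}\|_{4}\leq Cm^{-1/2}$. The terms of $\widehat{g}_{j+1}-\rho\widehat{g}_{j}$ that are quadratic in $e$ therefore have second moment $O(1/(m^{2}J))$. Apart from a bounded number of boundary terms, the linear part is
\[
\frac{1}{J}\sum_{k}e_{k}\big(B_{k+j+1}-\rho B_{k+j}+B_{k-j-1}-\rho B_{k-j}\big).
\]
The parenthesis has $L^{4}$ norm $O(\delta^{H})$. So the linear part contributes $O(\delta^{2H}/(mJ)+J^{-2})$. As $\delta^{2H}/m\leq\delta^{4H}+m^{-2}$ and $\beta\leq1$, all these terms are $O(\delta^{4H+2\beta})$ by \eqref{eq:orders}.

\medskip\noindent\textit{Volatility.} Up to telescoping sums of $L^{2}$ norm $O(1/J)$, the terms free of $e$ equal $J^{-1}\sum_{k=1}^{J}\Phi_{k}$, where
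\[
\Phi_{k}=-\frac{1}{2}(B_{k+j+1}-B_{k})^{2}+\frac{\rho}{2}(B_{k+j}-B_{k})^{2}+(1-\rho)B_{k}^{2}.
\]
This sequence is stationary and centered, with $\|\Phi_{k}\|_{2}\leq C\delta^{2H}$. In view of \eqref{eq:orders}, \eqref{eq:variance} follows if
\begin{equation}\label{eq:summable}
\sum_{k\geq12}\big|\E[\Phi_{1}\Phi_{1+k}]\big|\leq C\delta^{4H}.
\end{equation}
Write $\Phi_{1}=\iint\sigma_{s}^{2}\sigma_{t}^{2}\,\mu_{0}(\dd s,\dd t)$ with a signed measure $\mu_{0}$ on $[0,6\delta]^{2}$, and set $\mu(\dd s,\dd t)=e^{-v(t-s)}\mu_{0}(\dd s,\dd t)$. Then $\mu$ has total variation $O(1)$. Its mass is zero, because $\E[\Phi_{1}]=0$. The squared differences in $\Phi_{1}$ contribute nothing to the marginals of $\mu_{0}$, so both marginals of $\mu$ have total variation $O(\delta^{2H})$. By \eqref{eq:moments},
\[
\E[\Phi_{1}\Phi_{1+k}]=e^{2\kappa(0)+4\kappa(k\delta)}\int(1+y_{ss'})(1+y_{st'})(1+y_{ts'})(1+y_{tt'})\,\mu(\dd s,\dd t)\mu(\dd s',\dd t'),
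\]
where $y_{ss'}=\exp\big(\kappa(k\delta+s'-s)-\kappa(k\delta)\big)-1$. Let $a_{k}$ and $b_{k}$ be the suprema of $\delta|\kappa'|$ and $\delta^{2}|\kappa''|$ over $[(k-6)\delta,(k+6)\delta]$. From \eqref{eq:envelope} and condition (ii),
\[
\sup_{k\geq12}a_{k}\leq C\delta^{2H},\qquad\sum_{k\geq12}a_{k}\leq C,\qquad\sum_{k\geq12}b_{k}\leq C\delta^{2H}.
\]
Also, $|y_{ss'}|\leq Ca_{k}$ and $y_{ss'}=\kappa'(k\delta)(s'-s)+O(b_{k}+a_{k}^{2})$.

Now multiply out the product. The constant integrates to zero. A single factor involves only marginals and gives $O(\delta^{4H}a_{k})$. Two factors with a common variable involve one marginal and give $O(\delta^{2H}a_{k}^{2})$. Three or four factors give $O(a_{k}^{3})$. Two factors with no common variable, say $y_{ss'}y_{tt'}$, equal
\[
\kappa'(k\delta)^{2}(s't'+st-s't-st')+O(a_{k}b_{k}+a_{k}^{3}).
\]
Here $s't'$ and $st$ integrate to zero, and the other two monomials contribute $O(\delta^{4H}a_{k}^{2})$. Each of these bounds sums over $k$ to $O(\delta^{4H})$. This proves \eqref{eq:summable} and hence \eqref{eq:variance}.

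\medskip\noindent\textit{Inversion.} By Jensen's inequality, $\ln\widehat{g}_{j}$ is at least twice a weighted average of the variables $\ln\big(n(X_{i/n}-X_{(i-1)/n})^{2}\big)$, whose negative parts have bounded mean. So $1/\widehat{g}_{j}=O_{p}(1)$. Write
\[
\ln\frac{G_{j}(z,H)}{G_{j+1}(z,H)}=z\Gamma_{j}(z,H),
\]
where $\Gamma_{j}$ is smooth. By \eqref{eq:bias} and \eqref{eq:variance}, $\ln(\widehat{g}_{j}/\widehat{g}_{j+1})=z\Gamma_{j}(z,H)+O_{p}(z\delta^{\beta})$. The true value is feasible in \eqref{eq:gmm} for small $\delta$. Abbreviating $\widehat{H}=\widehat{H}_{n,T}$, we deduce that
\begin{equation}\label{eq:fit}
\widehat{z}\,\Gamma_{j}(\widehat{z},\widehat{H})=z\Gamma_{j}(z,H)+O_{p}(z\delta^{\beta}),\qquad j=1,4.
\end{equation}
A direct calculation gives $\Gamma_{j}(0,H)=2H\,\E[(j+V)^{2H-1}]>0$, where $V$ is the sum of a triangular variable on $[-1,1]$ and an independent uniform variable on $[0,1]$. The derivative of $\ln(\Gamma_{4}/\Gamma_{1})(0,H)$ in $H$ is twice the difference between a weighted mean of $\ln(4+V)$ and a weighted mean of $\ln(1+V)$. It is positive, since $1+V<3<4+V$. For small $z_{0}$, the functions $\Gamma_{1}$, $\Gamma_{4}$ and $\partial_{H}\ln(\Gamma_{4}/\Gamma_{1})$ are thus bounded away from zero on $[0,z_{0}]\times[H_{-},H_{+}]$.

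Take logarithms in \eqref{eq:fit}. The equation for $j=1$ and the difference of the two equations give, respectively,
\begin{align*}
|\ln\widehat{z}-\ln z|&\leq O_{p}(\delta^{\beta})+C|\widehat{z}-z|+C|\widehat{H}-H|,\\
|\widehat{H}-H|&\leq O_{p}(\delta^{\beta})+C|\widehat{z}-z|,
\end{align*}
where $C$ depends only on $H_{\pm}$ and does not grow as $z_{0}$ decreases. Since $|\widehat{z}-z|\leq z_{0}|\ln\widehat{z}-\ln z|$, a sufficiently small $z_{0}$ yields $\widehat{H}-H=O_{p}(\delta^{\beta})$. \qed

\end{document}
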